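# Exact convergence rates for a family of hybrid conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai's three-parameter family of hybrid conjugate gradient methods has a parameter $\tau_k\ge1$ that caps the scalar $\beta_k$. We admit all $\tau_k>0$ and study the rate of convergence without restarts. Let $\rho(\tau,\kappa)\in[0,1)$ solve $(1+\rho)(1+\tau\rho)=\kappa(1-\rho)(1-\tau\rho)$. Suppose that the line search is exact, that $\tau_k<1$ is nondecreasing with limit $\tau$, and that $\sum(1-\tau_k)=\infty$. Then on any strictly convex quadratic, unless the first gradient is an eigenvector, the steplengths and the scalars $\beta_k$ converge and the gradient norm has Q-factor exactly $\rho(\tau,\kappa)$. Here $\kappa$ is the ratio of the extreme eigenvalues present in the first gradient. This is an analogue of Akaike's zigzag theorem in which the rate has no other dependence on the starting point.

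We also treat iterates that converge to a minimizer with a positive definite, Hölder continuous Hessian of condition number $\kappa$. For exact searches and a constant $\tau<1$, the Q-factor exists and lies in an explicit finite set. For exact searches and nondecreasing $\tau_k$, the R-factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is guaranteed if and only if $\tau_k\to1$ and $\sum(1-\tau_k)=\infty$. This excludes the original range $\tau_k\ge1$. Yet some members of the original family do guarantee that factor when the line search overshoots by a prescribed small amount.

## 1. Introduction

We are concerned with the speed of conjugate gradient methods for the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

with $f$ smooth. Writing $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, these methods generate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.2}$$

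A steplength $\alpha_k>0$ meets the strong Wolfe conditions if

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{1.3}$$

$$|l_{k+1}|\le\sigma,\qquad\text{where } l_{k+1}=g_{k+1}^Td_k/g_k^Td_k. \tag{1.4}$$

Here $0<\delta<\frac12$ and $\sigma<1$. We call the line search exact if $l_{k+1}=0$ for all $k$.

Hybrid methods cap a Polak–Ribière–Polyak (PRP) type formula for $\beta_k$ by a Fletcher–Reeves (FR) type formula. They were introduced by Touati-Ahmed and Storey [20] and developed by Gilbert and Nocedal [11] and by Dai and Yuan [8]. Dai [6] proposed the family

$$\beta_k=\frac{\max\{0,\min\{g_k^Ty_{k-1},\tau_k\|g_k\|^2\}\}}{(\tau_k+\omega_k)g_k^Td_{k-1}+\mu_k\|g_{k-1}\|^2-(1-\mu_k)g_{k-1}^Td_{k-1}}, \tag{1.5}$$

with $\mu_k\in[0,1]$, $\omega_k\in[0,1-\mu_k]$ and $\tau_k\ge1$. For exact line searches it becomes

$$\beta_k=\max\{0,\min\{\beta_k^{PRP},\tau_k\beta_k^{FR}\}\},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}. \tag{1.6}$$

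Dai gave conditions for descent and for $\liminf\|g_k\|=0$, and left open which parameters are best. To compare parameters, one needs their rates of convergence.

For steepest descent with exact line searches on a convex quadratic, the rate is well understood. Akaike [1] proved that the gradients end up zigzagging in the plane of two extreme eigenvectors. The resulting factor depends on the starting point and is at most $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number. Other gradient methods are treated in [12, 19]. Forsythe [10] posed the corresponding problem for periodically restarted conjugate gradients, and Colbrook, Stepaniants and Townsend [4] recently settled it. In these methods no search direction is carried from one cycle to the next.

When a direction is always carried over, less is known. Restarts give $n$-step quadratic convergence [3]. Without them, the method may reach a quadratic region with an unsuitable direction, and then the convergence is usually only linear (Crowder and Wolfe [5], Powell [17]). Das Gupta, Freund, Sun and Taylor [9] gave nonasymptotic bounds for the PRP and FR methods on strongly convex functions, but these do not improve on steepest descent. Karimi and Vavasis [13] obtained a better rate by switching to a second algorithm when necessary. Multiples of $\beta_k^{FR}$ by a factor below one appear in the global convergence theory of [14]. We know of no earlier determination of their exact rate.

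In this paper we allow every $\tau_k>0$ in (1.5). For $\tau\in[0,1]$ and $\kappa\ge1$, define $\rho=\rho(\tau,\kappa)\in[0,1)$ by

$$\frac{(1+\rho)(1+\tau\rho)}{(1-\rho)(1-\tau\rho)}=\kappa,\qquad\text{or equivalently}\qquad\frac{(1+\tau)\rho}{1+\tau\rho^2}=\frac{\kappa-1}{\kappa+1}. \tag{1.7}$$

For $\kappa>1$, this function decreases strictly from the steepest descent factor at $\tau=0$ to the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ at $\tau=1$.

After some preliminaries (§2), we construct two monotone quantities (§3). They show that $\rho(\tau,\kappa)$ is the exact rate on quadratics, provided that the search is exact, $\tau_k\uparrow\tau\le1$ and $\sum(1-\tau_k)=\infty$ (§4). For $\tau=1$, the coefficients of the method converge to Polyak's optimal heavy-ball parameters [16], although no spectral information is supplied. In §5 we treat nondegenerate minimizers of general functions, first with exact and then with sufficiently accurate line searches. An example in §6 shows that, with exact searches, every choice $\tau_k\ge1$ can be as slow as $1-O(1/\kappa)$. Some remarks conclude the paper.

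## 2. The extended family and its descent property

We assume $g_k\ne0$ for all $k$, except where this is part of what is proved. Put

$$\psi_k=-g_k^Td_k,\qquad p_k=\frac{d_k}{\psi_k},\qquad a_k=\alpha_k\psi_k,\qquad\gamma_k=\frac{\beta_k\psi_{k-1}}{\psi_k},\qquad r_k=\frac{\|g_{k+1}\|}{\|g_k\|},$$

with $\gamma_1=l_1=0$. Then (1.2) gives $x_{k+1}=x_k+a_kp_k$ and

$$p_k=\gamma_kp_{k-1}-\frac{g_k}{\psi_k},\qquad g_k^Tp_k=-1,\qquad g_k^Tp_{k-1}=-l_k,\qquad\frac{\|g_k\|^2}{\psi_k}=1-\gamma_kl_k. \tag{2.1}$$

Also put

$$\xi_k=\max\Big\{0,\min\Big\{\frac{g_k^Ty_{k-1}}{\|g_k\|^2},\tau_k\Big\}\Big\},\qquad h_k=1-\omega_kl_k-\mu_k\gamma_{k-1}l_{k-1},\qquad\Gamma_k=\frac{\tau_k}{h_k}.$$

The denominator in (1.5) equals $\psi_{k-1}(h_k-\tau_kl_k)$. Since $\psi_k=\|g_k\|^2+\beta_k\psi_{k-1}l_k$, we obtain

$$\psi_k=\|g_k\|^2\,\frac{h_k-(\tau_k-\xi_k)l_k}{h_k-\tau_kl_k},\qquad\gamma_k=\frac{\xi_k}{h_k-(\tau_k-\xi_k)l_k}. \tag{2.2}$$

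For exact line searches and any $\tau_k>0$, we have $\psi_k=\|g_k\|^2$, $\gamma_k=\xi_k$ and $\Gamma_k=\tau_k$. The second part of the next lemma uses the argument of Dai and Yuan [7].

**Lemma 2.1.** *Let $\tau_k\in(0,1]$ and $|l_k|\le\frac14$ for all $k$. Then (1.5) is well defined, $\psi_k>0$, and $0\le\gamma_k\le\Gamma_k\le2$. If in addition $f$ is bounded below, $\nabla f$ is Lipschitz continuous, (1.3) holds, and $\Gamma_k\le1$ for large $k$, then $\liminf\|g_k\|=0$.*

*Proof.* If $0\le\gamma_{k-1}\le2$, then $h_k\ge\frac12$, so both denominators in (2.2) are at least $\frac14$. The expression for $\gamma_k$ increases with $\xi_k\in[0,\tau_k]$, so $0\le\gamma_k\le\Gamma_k\le2$. The first assertion follows by induction.

By (2.1),

$$\|p_k\|^2=\gamma_k^2\|p_{k-1}\|^2+(1-\gamma_k^2l_k^2)/\|g_k\|^2.$$

If $\|g_k\|$ were bounded away from zero, then $\|p_k\|^2=O(k)$. This contradicts the Zoutendijk condition [21], which here reads $\sum\|p_k\|^{-2}<\infty$. □

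In particular, under these hypotheses $x_k$ converges to the minimizer whenever $f$ is uniformly convex. Our local results need only the following assumption on $f$.

**Assumption 2.2.** *The function $f$ is twice continuously differentiable near $x^*$, $\nabla f(x^*)=0$, and $A=\nabla^2f(x^*)$ is positive definite. For some $\nu>0$, $\|\nabla^2f(x)-A\|=O(\|x-x^*\|^\nu)$.*

Let $\lambda_1$ and $\lambda_n$ be the smallest and largest eigenvalues of $A$, and let $\kappa=\lambda_n/\lambda_1$. Fix a closed ball $\mathcal N$ centered at $x^*$ in which $\|\nabla^2f(x)-A\|\le\lambda_1/10$. When $x_k,x_{k+1}\in\mathcal N$, set

$$A_k=\int_0^1\nabla^2f(x_k+ta_kp_k)\,dt,\qquad e_k=\|A_k-A\|,$$

so that $y_k=a_kA_kp_k$. We write $X\asymp Y$ if $X/Y$ lies between two positive constants that depend only on $\lambda_1$ and $\lambda_n$. The letter $C$ denotes constants independent of $k$.

**Lemma 2.3.** *Suppose that Assumption 2.2 holds, $\tau_k\in(0,1]$, $|l_k|\le\frac14$, and $x_k\in\mathcal N$ for large $k$. Then $x_k\to x^*$, $\sum e_k<\infty$, and for large $k$,*

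$$\|g_k\|\|p_k\|\asymp1,\qquad a_k\asymp\|g_k\|^2,\qquad\alpha_k\asymp1,\qquad 1+r_k\asymp1. \tag{2.3}$$

*If all iterates lie in $\mathcal N$, then (2.3) holds for all $k$, and $\sum_{k\ge1}e_k=O(\|x_1-x^*\|^\nu)$.*

*Proof.* From $a_kp_k^TA_kp_k=1-l_{k+1}$ we get $a_k\asymp\|p_k\|^{-2}$ and $\|y_k\|\asymp\|p_k\|^{-1}$. The hybrid formula gives $\gamma_k\le4\xi_k\le4\|y_{k-1}\|/\|g_k\|$, and hence $\gamma_k\|p_{k-1}\|\le C/\|g_k\|$. By (2.1), $1\le\|g_k\|\|p_k\|\le C$ and $\psi_k\asymp\|g_k\|^2$. This proves (2.3).

Taylor's formula in $\mathcal N$ gives

$$f(x_{k+1})-f(x_k)\le-a_k+\tfrac12\cdot\tfrac{11}9a_k(1-l_{k+1})\le-a_k/5.$$

As $a_k\asymp f(x_k)-f(x^*)\asymp\|x_k-x^*\|^2$, the errors decrease geometrically. The remaining assertions follow. □

## 3. Two monotone quantities

In this section $A$ is any symmetric positive definite matrix. A *state* is a pair $s=(v,q)$ with $\|v\|=1$ and $v^Tq=0$. When the line search is exact, the state of iteration $k$ is

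$$s_k=(v_k,q_k)=\big(g_k/\|g_k\|,\ (d_k+g_k)/\|g_k\|\big).$$

For a state $s$, define

$$u=\|q\|,\qquad d=q-v,\qquad\alpha=\frac1{d^TAd},\qquad\hat g=v+\alpha Ad,\qquad r=\|\hat g\|,$$

$$w=-v^T\hat g/\alpha=q^TAv-q^TAq. \tag{3.1}$$

Note that $\hat g^Td=0$. If $r>0$ and $\tau\ge0$, put $T_\tau(s)=(\hat g/r,\tau rd)$.

On a quadratic with Hessian $A$, exact line searches give $\alpha_k=\alpha(s_k)$, $r_k=r(s_k)$ and

$$s_{k+1}=T_{\xi_{k+1}}(s_k),\qquad\xi_{k+1}=\max\{0,\min\{1+\alpha_kw(s_k)/r_k^2,\ \tau_{k+1}\}\}. \tag{3.2}$$

Using $Ad=(\hat g-v)/\alpha$ in the last expression of (3.1), we find

$$w(T_\tau s)=\tau w+\tau(1-\tau)r^2/\alpha. \tag{3.3}$$

Let $\Omega$ be the set of states with $w>0$. On $\Omega$ we have $r>0$. Since $w\le\lambda_nu-\lambda_1u^2$, we also have

$$w/\lambda_n\le u\le\kappa. \tag{3.4}$$

Our first monotone quantity is

$$V_\tau(s)=\frac1\tau\log\frac{\lambda_nu}w+\log\frac\kappa u,\qquad s\in\Omega,\quad0<\tau\le1. \tag{3.5}$$

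Both logarithms are nonnegative. Hence $V_\tau$ is nonincreasing in $\tau$, and $V_\tau\ge V_1=\log(\kappa\lambda_n/w)\ge0$. By (3.4), the sublevel sets of $V_\tau$ are compact subsets of $\Omega$.

**Lemma 3.1.** *For $0<\tau\le1$, the map $T_\tau$ sends $\Omega$ into itself. There is a function $J_\tau(s)\ge0$, continuous on $(0,1]\times\Omega$, such that*

$$V_\tau(T_\tau s)=V_\tau(s)-\frac{1-\tau}\tau J_\tau(s). \tag{3.6}$$

*If $J_\tau(s)=J_\tau(T_\tau s)=0$, then $T_\tau^2s=s$, and $A$ has eigenvalues $\lambda'<\lambda''$ for which*

$$\alpha\lambda'=(1-r)(1-\tau r),\quad\alpha\lambda''=(1+r)(1+\tau r),\quad w=\frac{\tau r^2}\alpha,\quad u=\frac{\tau r}{\sqrt{1-\tau^2r^2}}. \tag{3.7}$$

*In particular $r=\rho(\tau,\lambda''/\lambda')$. The vector $v$ is then a sum of eigenvectors for $\lambda'$ and $\lambda''$, of squared lengths $(1-\tau r)/2$ and $(1+\tau r)/2$, and $v$ determines $s$.*

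*Proof.* Invariance of $\Omega$ follows from (3.3). Mark by a prime the quantities of the state $T_\tau s$.

Since $\|d\|^2=1+u^2$ and $v^Td=-1$, the projection of $-v$ onto $d^\perp$ is $-v-d/(1+u^2)$. Its length is $c=u/\sqrt{1+u^2}$. Let $\varphi$ be the angle between this projection and $v'\in d^\perp$. Then

$$\alpha w=-rv^Tv'=rc\cos\varphi,\qquad u'=\tau r\sqrt{1+u^2}. \tag{3.8}$$

For $\tau=1$, the second relation is Powell's angle formula for the FR method [18]. It follows from (3.8) that $\cos\varphi>0$ and

$$\zeta:=\frac{\tau r^2}{\alpha w}=\frac{u'}{u\cos\varphi}.$$

By (3.3), $w'/w=\tau+(1-\tau)\zeta$. Define

$$J_\tau(s)=-\log\cos\varphi+\Big[\frac{\log(\tau+(1-\tau)\zeta)}{1-\tau}-\log\zeta\Big],$$

where the bracket means $\zeta-1-\log\zeta$ if $\tau=1$. This function is continuous. By strict concavity of the logarithm, it is nonnegative and vanishes only if $\varphi=0$ and $\zeta=1$. Moreover,

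$$\log(w'/w)=(1-\tau)\big(\log(u'/u)+J_\tau(s)\big),$$

which is (3.6).

Now let $J_\tau(s)=J_\tau(T_\tau s)=0$. Then $u$ and $w$ are unchanged over two steps, and (3.8) gives $\tau r=\tau r'=c$ and $\alpha'=\alpha=\tau r^2/w$. Since $\varphi=0$, we have $cv'=-v-(1-c^2)d$. Together with $d'=cd-v'$, this yields

$$d=-\frac{v+cv'}{1-c^2},\qquad d'=-\frac{v'+cv}{1-c^2}. \tag{3.9}$$

Apply the first formula to $T_\tau s$ and compare with the second. This gives $v''=v$, and then $d''=cd'-v=d$. Thus $T_\tau^2s=s$.

Adding and subtracting the equations $\alpha Ad=rv'-v$ and $\alpha Ad'=rv-v'$, and using (3.9), we get

$$\alpha A(v\pm v')=(1\mp r)(1\mp c)(v\pm v'),\qquad\|v\pm v'\|^2=2(1\mp c)>0.$$

As $A$ is positive definite and $c<1$, we have $r<1$. This proves (3.7) and the description of $v$. Finally, $v'$ is obtained from $v$ by reversing its $\lambda''$-component, and (3.9) then determines $d$. □

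Let $\mathcal C_\tau$ be the set of $s\in\Omega$ with $J_\tau(s)=J_\tau(T_\tau s)=0$. Let $\mathcal C_\tau(\lambda',\lambda'')$ be its *piece* belonging to a given pair of eigenvalues. There are finitely many pieces. They are compact, disjoint and invariant under $T_\tau$, and the functions $\alpha$, $r$, $w$, $u$ and $v^TA^{-1}v$ are constant on each. By continuity of $T_\tau$, the following holds for all small $\epsilon>0$.

**Property (P).** *If $s_{k+1}-T_\tau(s_k)\to0$, then for large $k$ two consecutive states within $\epsilon$ of $\mathcal C_\tau$ are within $\epsilon$ of the same piece.*

The second monotone quantity selects the piece. Its form is modelled on the generating functions for integrals of the discrete Neumann system and of billiards in an ellipsoid [15]. The analogy with dissipative billiards [2] also suggested looking for $V_\tau$. No result from these papers is used.

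Fix $z\in(0,\lambda_1)\cup(\lambda_n,\infty)$ and write $\langle g,p\rangle=g^T(A-zI)^{-1}p$. This form is positive or negative definite. For vectors $g,p$ and real $t$, set

$$G=z\langle g,g\rangle,\quad B=z\langle g,p\rangle,\quad P=\langle Ap,p\rangle,\qquad D(g,p;t)=B^2-GP-tB.$$

**Lemma 3.2.** *The following statements hold for all real $a$, $b$ and $\gamma$.*

(i) *If $\tilde p=p-bg$ and $t=-g^T(p+\tilde p)$, then $D(g,\tilde p;t)=D(g,p;t)$.*

(ii) *If $\tilde g=g+aAp$ and $t=-(g+\tilde g)^Tp$, then $D(\tilde g,p;t)=D(g,p;t)$ and*

$$\big(\langle g,\tilde g\rangle+\tfrac12a^2p^TAp\big)^2-\langle g,g\rangle\langle\tilde g,\tilde g\rangle=a^2\big(D(g,p;t)+t^2/4\big). \tag{3.10}$$

(iii) *$D(g,\gamma p;t)=\gamma D(g,p;t)+\gamma(1-\gamma)(GP-B^2)$, and $GP-B^2\ge-2|B|\,|g^Tp|$.*

*Proof.* Put $N=B-t/2$, so that $D+t^2/4=N^2-GP$. We use the identity $\langle Ag,p\rangle=g^Tp+z\langle g,p\rangle$.

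In (i), the triple $(G,N,P)$ becomes $(G,\ N-bG,\ P-2bN+b^2G)$. In (ii), it becomes $(G+2azN+a^2z^2P,\ N+azP,\ P)$. Both changes preserve $N^2-GP$. In (ii) we also have $z(\langle g,\tilde g\rangle+\frac12a^2p^TAp)=G+azN$, which gives (3.10).

The identity in (iii) is immediate. If $z<\lambda_1$, the Schwarz inequality gives $B^2\le Gz\langle p,p\rangle\le GP$. If $z>\lambda_n$, then $P\le0$, and the Schwarz inequality for $\langle A\,\cdot,\cdot\rangle$ gives $(B+g^Tp)^2\le(G+\|g\|^2)P\le GP$. □

## 4. The exact rate on convex quadratics

**Theorem 4.1.** *Let $f$ be a strictly convex quadratic with Hessian $A$ and minimizer $x^*$. Consider the method (1.2), (1.5) with exact line searches, where*

$$0<\tau_2\le\tau_3\le\cdots<1,\qquad\tau_k\to\tau\in(0,1],\qquad\sum_k(1-\tau_k)=\infty. \tag{4.1}$$

*Suppose that $g_1\ne0$ is not an eigenvector of $A$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues whose eigenspaces are not orthogonal to $g_1$, and let $\rho=\rho(\tau,\lambda_+/\lambda_-)$. Then the method does not terminate,*

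$$\frac{\|g_{k+1}\|}{\|g_k\|}\to\rho,\qquad\frac{f(x_{k+1})-f(x^*)}{f(x_k)-f(x^*)}\to\rho^2, \tag{4.2}$$

*and*

$$\alpha_k\to\frac{2(1+\tau\rho^2)}{\lambda_-+\lambda_+},\qquad\beta_k\to\tau\rho^2. \tag{4.3}$$

*The vectors $g_k/\|g_k\|$ converge along the even indices and along the odd indices.*

*Proof.* We restrict the problem to the span of the projections of $g_1$ onto the eigenspaces. Thus we may assume that $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, that $\lambda_-=\lambda_1<\cdots<\lambda_n=\lambda_+$, and that no component of $g_1$ vanishes.

We have $w(s_1)=0$ and $r_1>0$. By (3.2), (3.3) and induction, $s_k=T_{\tau_k}(s_{k-1})\in\Omega$ for all $k\ge2$. So the method does not terminate, and $\beta_k=\tau_kr_{k-1}^2$. It suffices to prove that

$$\mathrm{dist}\big(s_k,\mathcal C_\tau(\lambda_1,\lambda_n)\big)\to0. \tag{4.4}$$

Indeed, (4.2) and (4.3) then follow from Lemma 3.1 and $f(x_k)-f(x^*)=\frac12\|g_k\|^2v_k^TA^{-1}v_k$. The last assertion follows because the piece in (4.4) is a finite set on which $T_\tau^2$ is the identity.

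Write $J_k=J_{\tau_{k+1}}(s_k)$. By (3.6) and the monotonicity of $V_\tau$ in $\tau$,

$$0\le V_{\tau_{k+1}}(s_{k+1})\le V_{\tau_k}(s_k)-(1-\tau_{k+1})J_k.$$

Hence $V_{\tau_k}(s_k)$ converges, the states $s_k$ with $k\ge2$ stay in a compact subset of $\Omega$, and

$$\sum_k(1-\tau_{k+1})J_k<\infty. \tag{4.5}$$

*A lower bound for the extreme components.* Put $D_k=D(g_k,p_k;1)$. By Lemma 3.2(i) and (ii),

$$D_k=D(g_k,\tau_kp_{k-1};1)=D(g_{k+1},p_k;1)\quad(k\ge2),\qquad D_1=D(g_2,p_1;1)=D(g_1,0;1)=0.$$

Since $g_k^Tp_{k-1}=0$, part (iii) gives $D_k\ge\tau_kD_{k-1}$. At $(g_2,p_1)$, the equation $D_1=0$ says that $GP-B^2=-B$. Therefore

$$D_2=\tau_2(1-\tau_2)\,z\langle g_2,g_1\rangle/\|g_1\|^2.$$

On the other hand, (3.10), $a_kp_k^TAp_k=1$ and the Schwarz inequality give $D_k\le\langle g_k,g_{k+1}\rangle/a_k$. Thus

$$\langle g_k,g_{k+1}\rangle/a_k\ge D_2\prod_{j=3}^k\tau_j.$$

Let $i\in\{1,n\}$. Multiply by $|\lambda_i-z|$ and let $z\to\lambda_i$ from outside $[\lambda_1,\lambda_n]$. Since $\lambda_1<1/\alpha_1<\lambda_n$,

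$$|\lambda_i-z|\langle g_2,g_1\rangle\to|1-\alpha_1\lambda_i|\,g_{1,i}^2>0.$$

The limit on the left is at most $|g_{k,i}g_{k+1,i}|/a_k\le|v_{k,i}|r_k/\alpha_k$, and $r_k/\alpha_k$ is bounded. So there is $c_0>0$ with

$$|v_{k,i}|\ge c_0\prod_{j=2}^k\tau_j,\qquad i\in\{1,n\},\quad k\ge2. \tag{4.6}$$

*An upper bound near any other piece.* With $m_k=\alpha_k\beta_k/\alpha_{k-1}$, we have $g_{k+1}+m_kg_{k-1}=((1+m_k)I-\alpha_kA)g_k$. Consequently

$$b_k|v_{k,i}|\le|v_{k+1,i}|+c_k|v_{k-1,i}|,\qquad b_k=\frac{|1+m_k-\alpha_k\lambda_i|}{r_k},\quad c_k=\frac{m_k}{r_kr_{k-1}}.$$

Consider a piece with $(\lambda',\lambda'')\ne(\lambda_1,\lambda_n)$, and choose $i\in\{1,n\}$ with $\lambda_i\notin[\lambda',\lambda'']$. By (3.7), the affine function $(1+\tau r^2-\alpha\lambda)/r$ equals $1+\tau$ at $\lambda'$ and $-(1+\tau)$ at $\lambda''$. Its modulus at $\lambda_i$ therefore exceeds $1+\tau$.

If $k$ is large and $s_{k-1},s_k$ are close to the piece, then $b_k$ is close to this modulus and $c_k$ is close to $\tau$. Hence there are $\theta\in(0,1)$ and $\epsilon>0$ such that

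$$b_k>X+c_k/X\qquad\text{for }X=\tau\theta,\ 1,\ 1/\theta, \tag{4.7}$$

whenever $k$ is large and $s_{k-1},s_k$ are within $\epsilon$ of the piece. We take $\theta$ and $\epsilon$ common to all such pieces, with $\epsilon$ small enough for Property (P).

Suppose that $j$ is large and $s_j,\dots,s_{j'}$ are all within $\epsilon$ of this piece. Set

$$E_k=|v_{k,i}|-(\tau\theta)^{k-j}-\theta^{j'-k}.$$

Then $E_j,E_{j'}\le0$, and (4.7) gives $b_kE_k\le E_{k+1}+c_kE_{k-1}$ for $j<k<j'$. Since $b_k>1+c_k$, the sequence $E_k$ has no positive maximum. Thus

$$|v_{k,i}|\le(\tau\theta)^{k-j}+\theta^{j'-k},\qquad j\le k\le j'. \tag{4.8}$$

In particular, the states cannot remain within $\epsilon$ of this piece forever. Otherwise, letting $j'\to\infty$ in (4.8) would contradict (4.6), because $(\prod_{j=2}^k\tau_j)^{1/k}\to\tau$.

*The case $\tau<1$.* By (4.5), $J_k\to0$, so every limit point of $\{s_k\}$ lies in $\mathcal C_\tau$. By Property (P), the states approach a single piece. We have just excluded all pieces except $\mathcal C_\tau(\lambda_1,\lambda_n)$, so (4.4) holds.

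*The case $\tau=1$.* Since $V_{\tau_k}(s_k)$ converges and $V_{\tau_k}(s_k)-V_1(s_k)\to0$, the sequence $w(s_k)$ converges. Put $z_0=\sqrt{\lambda_1\lambda_n}$. Every state satisfies

$$w=q^T(A-z_0I)v-q^TAq\le\tfrac14v^T(A-z_0I)^2A^{-1}v\le w^*:=\tfrac14\big(\sqrt{\lambda_n}-\sqrt{\lambda_1}\big)^2.$$

Equality requires that $q=\frac12(I-z_0A^{-1})v$ and that only the first and last components of $v$ be nonzero. The condition $q^Tv=0$ then fixes their moduli. So any two states with $w=w^*$ differ by changes of sign of the coordinates, and such changes preserve $\mathcal C_1(\lambda_1,\lambda_n)$. By (3.7), $w=w^*$ on this piece. Hence, if one limit point of $\{s_k\}$ lies in it, all of them do, and (4.4) holds.

Assume that no limit point lies in this piece. After decreasing $\epsilon$, the states eventually stay at distance more than $\epsilon$ from it. Call $k$ *exceptional* if $\mathrm{dist}(s_k,\mathcal C_1)\ge\epsilon$. By Property (P) and the conclusion after (4.8), there are infinitely many exceptional indices. By compactness, $J_k+J_{k+1}$ is bounded away from zero on the large ones. Thus (4.5) gives

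$$\sum_{k\ \mathrm{exceptional}}(1-\tau_{k+2})<\infty. \tag{4.9}$$

Let $S_k=\sum_{j=2}^k(1-\tau_j)$, so that $\prod_{j=2}^k\tau_j\ge\exp(-S_k/\tau_2)$. Let $j<j'$ be large consecutive exceptional indices. The states strictly between them lie near one piece. Comparing (4.6) with (4.8) in the middle of this stretch gives $j'-j\le CS_{j'+1}$, a bound that is trivial if the stretch is empty. Therefore

$$S_{j'+1}-S_{j+1}\le(j'-j)(1-\tau_{j+2})\le C(1-\tau_{j+2})S_{j'+1}.$$

It follows that $S_{j'+1}\le S_{j+1}/(1-C(1-\tau_{j+2}))$. By (4.9), the product of these factors converges, so $S_k$ is bounded. This contradicts (4.1). □

For $\tau=1$, for example when $\tau_k=k/(k+1)$, the limits in (4.3) are

$$\frac4{(\sqrt{\lambda_+}+\sqrt{\lambda_-})^2}\qquad\text{and}\qquad\Big(\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}}\Big)^2.$$

These are Polyak's optimal steplength and momentum.

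## 5. Convergence rates for general functions

On a general function, the method reaches the neighborhood of $x^*$ with a direction that depends on all earlier iterations. For a constant cap below one, only finitely many rates are possible nevertheless.

**Theorem 5.1.** *Suppose that Assumption 2.2 holds. Consider the method (1.2), (1.5) with $\tau_k\equiv\tau\in(0,1)$ and exact line searches.*

(i) *If $x_k\to x^*$ without termination, then (4.2) holds with $\rho=\rho(\tau,\lambda''/\lambda')$ for some eigenvalues $\lambda'\le\lambda''$ of $A$.*

(ii) *Let $\kappa>1$, and let each $\alpha_k$ be the first local minimizer along $d_k$. Let $h$ be a unit vector orthogonal to neither of the eigenspaces of $\lambda_1$ and $\lambda_n$. There is $\epsilon>0$ such that, if $x_1=x^*+th'$ with $0<t<\epsilon$ and $\|h'-h\|<\epsilon$, then $x_k\to x^*$ and (4.2) holds with $\rho=\rho(\tau,\kappa)$.*

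*Proof.* (i) By Lemma 2.3, the states are bounded and $\sum e_k<\infty$. For large $k$, relations (3.2) and (3.3) hold exactly when $A$ is replaced by $A_k$. Denote by $\tilde w_k$ the function (3.1) formed with $A_k$. On bounded sets, $\tilde w_k=w+O(e_k)$.

First suppose that $\limsup w(s_k)>0$. Then for some $M$ there are arbitrarily large $j$ with $s_j\in\Omega$ and $V_\tau(s_j)\le M$. The set $\mathcal K=\{V_\tau\le M+1\}$ is compact and invariant under $T_\tau$, and $V_\tau$ is Lipschitz continuous near it. If $s_k\in\mathcal K$ and $e_k$ is small, then $\tilde w_k(s_k)>0$. Hence $g_{k+1}\ne0$, $\xi_{k+1}=\tau$, and

$$\|s_{k+1}-T_\tau(s_k)\|\le Ce_k,\qquad V_\tau(s_{k+1})\le V_\tau(s_k)-\frac{1-\tau}\tau J_\tau(s_k)+Ce_k, \tag{5.1}$$

where $C$ depends only on $A$, $\tau$ and $M$. Choose $j$ as above with $\sum_{k\ge j}e_k$ sufficiently small. By induction, $s_k\in\mathcal K$ for all $k\ge j$, and $\sum J_\tau(s_k)<\infty$. So every limit point lies in $\mathcal C_\tau$, and by Property (P) the states approach a single piece. Since

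$$f(x_k)-f(x^*)=\tfrac12\|g_k\|^2\big(v_k^TA^{-1}v_k+o(1)\big),$$

we obtain (4.2).

Next suppose that $\limsup w(s_k)\le0$. By (3.2) and (3.3),

$$\tilde w_k(s_{k+1})=\xi_{k+1}\big[\tilde w_k(s_k)+(1-\xi_{k+1})r_k^2/\alpha_k\big]\ge0. \tag{5.2}$$

Thus $w(s_k)\to0$. If $r_k$ were bounded away from zero along a subsequence, then $\xi_{k+1}=\tau$ for the large indices in it. By (5.2), $w(s_{k+1})$ would also be bounded away from zero there. Hence $r_k\to0$, and (4.2) holds with $\rho=0=\rho(\tau,1)$.

(ii) The function $V_\tau$ is a decreasing function of $w/u^{1-\tau}$. On a piece, (3.7) gives

$$\frac w{u^{1-\tau}}=\tau^\tau\lambda''\,\frac{r^{1+\tau}(1-\tau^2r^2)^{(1-\tau)/2}}{(1+r)(1+\tau r)}.$$

Its logarithmic derivative in $r\in(0,1)$ is

$$\frac1{r(1+r)}+\frac{\tau(1-r+\tau r)}{r(1+\tau r)}-\frac{(1-\tau)\tau^2r}{1-\tau^2r^2}.$$

This is positive, because the second term is at least $\tau^2/(1+\tau r)$ and the subtracted term is at most that number. So among all pieces, $V_\tau$ takes its least value $V^*$ only on $\mathcal C_\tau(\lambda_1,\lambda_n)$. Choose $\eta\in(0,1)$ such that $V_\tau>V^*+2\eta$ on the other pieces.

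Run the method from $x^*+h$ on the quadratic $\frac12(x-x^*)^TA(x-x^*)$. By (4.4), its $j$th state has $V_\tau<V^*+\eta$ for some $j$.

Now return to $f$. For small $t$, the convex set $\{x\in\mathcal N:f(x)\le f(x_1)\}$ lies in the interior of $\mathcal N$ and contains all iterates. Lemma 2.3 gives $\sum e_k=O(t^\nu)$. As $t\to0$ and $h'\to h$, the first $j$ states tend to those of the quadratic. Thus $V_\tau(s_j)<V^*+\eta$ if $\epsilon$ is small. After decreasing $\epsilon$ further, (5.1) shows that the method does not terminate and that $V_\tau(s_k)\le V^*+2\eta$ for all $k\ge j$. By the proof of (i), the states approach a piece, which must be $\mathcal C_\tau(\lambda_1,\lambda_n)$. □

The starting points in (ii) form a set of density one at $x^*$. Thus $\rho(\tau,\kappa)$ is both the worst and the typical local rate for every such function.

We turn to inexact line searches and to caps that may tend to one. Here the parameters $\mu_k$ and $\omega_k$ enter through $\Gamma_k$.

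**Theorem 5.2.** *Suppose that Assumption 2.2 holds, and let $\tau\in(0,1]$ and $\epsilon>0$. There is $\sigma_0>0$, depending only on $\epsilon,\tau,\lambda_1,\lambda_n$, with the following property. Consider the method (1.2), (1.5) with $\tau_k\in(0,1]$, $\tau_k\to\tau$ and $|l_k|\le\frac14$. Assume that $x_k\to x^*$ and that, for large $k$,*

$$\Gamma_k\le1,\qquad|l_k|\le\sigma_0,\qquad|l_{k+1}-l_k|\le\sigma_0(1-\Gamma_k)+\eta_k, \tag{5.3}$$

*where $\eta_k\ge0$, $\sum\eta_k<\infty$ and $\sum(1-\Gamma_k)=\infty$. Then*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho(\tau,\kappa)+\epsilon. \tag{5.4}$$

*Proof.* Choose $0<z_-<\lambda_1$ and $z_+>\lambda_n$ with $\rho(\tau,z_+/z_-)<\rho(\tau,\kappa)+\epsilon$, and let $z$ be either of them. Unless stated otherwise, constants depend only on $\lambda_1$, $\lambda_n$ and $z_\pm$. Throughout, $k$ is so large that (2.3) and (5.3) apply, $e_{k-1}+e_k\le\sigma_0$, and $|\tau_k-\tau|\le\sigma_0$. Put $Y_k=|\langle g_k,g_k\rangle|^{1/2}$, which is comparable to $\|g_k\|$.

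*Step 1: the earlier iterations are forgotten.* Let

$$D_k=D(g_{k+1},p_k;1+l_{k+1}),\qquad\tilde g=g_k+a_kAp_k,\qquad\tilde t=-(g_k+\tilde g)^Tp_k.$$

By (2.3), $\tilde g=g_{k+1}+O(e_k\|g_k\|)$ and $\tilde t=1+l_{k+1}+O(e_k)$. At every pair $(g,p)$ used below, $\|g\|\|p\|\le C$. So $|B|\le C$, and changes $\Delta g$ and $\Delta t$ alter $D$ by at most $C(\|\Delta g\|\|p\|+|\Delta t|)$. Parts (ii), (i) and (iii) of Lemma 3.2 give, in turn,

$$\begin{aligned}D_k&=D(g_k,p_k;\tilde t)+O(e_k),\\ D(g_k,p_k;1+\gamma_kl_k)&=D(g_k,\gamma_kp_{k-1};1+\gamma_kl_k),\\ D(g_k,\gamma_kp_{k-1};1+l_k)&\ge\gamma_kD_{k-1}-C(1-\gamma_k)|l_k|.\end{aligned}$$

The three values of $t$ differ by at most $|l_{k+1}-l_k|+(1-\gamma_k)|l_k|+Ce_k$. Using (5.3) and $\gamma_k\le\Gamma_k\le1$, we get

$$D_k\ge\gamma_kD_{k-1}-C_1\sigma_0(1-\gamma_k)-C(e_k+\eta_k).$$

Hence $N_k=\max\{0,-D_k-C_1\sigma_0\}$ satisfies $N_k\le\Gamma_kN_{k-1}+C(e_k+\eta_k)$. Since $\sum(1-\Gamma_k)=\infty$ and the last term is summable, $N_k\to0$.

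Take $\sigma_0$ with $C_1\sigma_0<\frac18$. As $\tilde t^2/4\ge\frac9{64}-o(1)$, the right side of (3.10) at $(g_k,p_k)$ is nonnegative for large $k$. With $\tilde Y=|\langle\tilde g,\tilde g\rangle|^{1/2}$, this means that

$$\big|\langle g_k,\tilde g\rangle+\tfrac12a_k^2p_k^TAp_k\big|\ge Y_k\tilde Y.$$

By the Schwarz inequality, the expression inside the modulus is strictly greater than $-Y_k\tilde Y$. It is therefore at least $Y_k\tilde Y$. Since $a_kp_k^TAp_k=1+O(\sigma_0)$, we conclude that

$$\langle g_k,g_{k+1}\rangle\ge Y_kY_{k+1}-\big(\tfrac12+C\sigma_0\big)a_k. \tag{5.5}$$

*Step 2: two scalar inequalities.* Let $m_k=\gamma_ka_k/a_{k-1}$, which is bounded by (2.3). From (2.1) and $y_k=a_kA_kp_k$,

$$g_{k+1}+m_kg_{k-1}=((1+m_k)I-\alpha_kA)g_k+O(\sigma_0\|g_k\|).$$

Pairing with $g_k$ and using $\alpha_k\|g_k\|^2=a_k(1-\gamma_kl_k)$ gives

$$\langle g_k,g_{k+1}\rangle+m_k\langle g_{k-1},g_k\rangle=(1+m_k-\alpha_kz)\langle g_k,g_k\rangle-a_k+O(\sigma_0a_k).$$

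Apply (5.5) at $k$ and $k-1$. As $\frac12(a_k+m_ka_{k-1})\le a_k$, we obtain

$$\frac{Y_{k+1}}{Y_k}+m_k\frac{Y_{k-1}}{Y_k}\le\pm(1+m_k-\alpha_kz)+C\sigma_0. \tag{5.6}$$

The sign is plus for $z=z_-$ and minus for $z=z_+$.

*Step 3: the cap is nearly active.* By (2.2), $|\gamma_k-\xi_k|\le C\sigma_0$. By (2.1) and the symmetry of $A_k$,

$$\frac{g_{k+1}^Tg_k}{\psi_k}=l_{k+1}-\gamma_kl_k+\gamma_ky_k^Tp_{k-1}=m_kp_k^Ty_{k-1}+O(\sigma_0).$$

If $\xi_k=0$, then $m_k=0$. Otherwise $g_k^Ty_{k-1}\ge\xi_k\|g_k\|^2$, and so

$$p_k^Ty_{k-1}\le\gamma_k(1-l_k)-\xi_k(1-\gamma_kl_k)\le C\sigma_0.$$

In both cases $g_{k+1}^Tg_k\le C\sigma_0\|g_k\|^2$. Using this at index $k-1$, together with $\tau_k\le1$, we find

$$0\le\tau_k-\xi_k\le\min\{1,C\sigma_0/r_{k-1}^2\}\le C\sqrt{\sigma_0}/r_{k-1}.$$

Put $\bar m_k=\tau a_k/a_{k-1}$. By (2.3), $|m_k-\bar m_k|\le C\sqrt{\sigma_0}\,r_{k-1}$, while $Y_{k-1}/Y_k\le C/r_{k-1}$ and $r_{k-1}\le C$. Thus (5.6) remains true with $\bar m_k$ in place of $m_k$ and $C\sqrt{\sigma_0}$ in place of $C\sigma_0$.

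*Step 4: the rate.* Write $Y_k^\pm$ for $Y_k$ at $z=z_\pm$, and set

$$b=\frac{z_+}{z_++z_-},\qquad U_k=(Y_k^-)^b(Y_k^+)^{1-b},\qquad R_k=\frac{U_{k+1}}{U_k}.$$

Add the inequalities for $z_-$ and $z_+$ with weights $b$ and $1-b$. The terms in $\alpha_k$ cancel, and the weighted arithmetic-geometric mean inequality yields

$$R_k+\frac{\bar m_k}{R_{k-1}}\le\chi(1+\bar m_k),\qquad\chi=\frac{z_+-z_-}{z_++z_-}+C\sqrt{\sigma_0}. \tag{5.7}$$

Decrease $\sigma_0$ so that $\chi<1$ and $\bar\rho:=\rho\big(\tau,\frac{1+\chi}{1-\chi}\big)\le\rho(\tau,\kappa)+\epsilon$. Rewrite (5.7) as

$$\bar m_k(1-\chi R_{k-1})/R_{k-1}\le\chi-R_k. \tag{5.8}$$

Since $U_k\to0$, we have $R_{j-1}<1$ for some large $j$. Then (5.8) and induction give $R_k<\chi$ for all $k\ge j$. Define

$$F(R)=\frac{\chi-R}{R(1-\chi R)},\qquad0<R<\chi.$$

Multiply (5.8) for $k=j+1,\dots,K$. Because $a_K/a_j$ is comparable to $(U_K/U_j)^2=\prod_{k=j}^{K-1}R_k^2$, we get

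$$\tau^{K-j}\le\frac{C}{\chi-R_j}\prod_{k=j}^{K-1}F(R_k). \tag{5.9}$$

The function $F$ is strictly decreasing, and $F(\bar\rho)=\tau$ by (1.7). The second derivative of $\log F$ with respect to $\log R$ is

$$\chi R\big[(1-\chi R)^{-2}-(\chi-R)^{-2}\big]<0.$$

Hence (5.9) and Jensen's inequality give $\liminf_KF\big((U_K/U_j)^{1/(K-j)}\big)\ge\tau$, and so $\limsup U_K^{1/K}\le\bar\rho$. As $U_K$ is comparable to $\|x_K-x^*\|$, this proves (5.4). □

**Corollary 5.3.** *Suppose that Assumption 2.2 holds, $\tau_k\in(0,1]$, $|l_k|\le\frac14$, and $x_k\to x^*$.*

(i) *If $\tau_k\equiv\tau<1$, then (5.4) holds for every line search that satisfies (1.4) with $\sigma$ sufficiently small, depending only on $\epsilon,\tau,\lambda_1,\lambda_n$.*

(ii) *If $\tau_k<1$, $\tau_k\to1$, $\sum(1-\tau_k)=\infty$ and $|l_{k-1}|+|l_k|+|l_{k+1}|=o(1-\tau_k)$, then*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{5.10}$$

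(iii) *If $\tau_k\equiv1$, $\mu_k\equiv0$, $\omega_k\equiv\omega\in(0,1]$, and $-\frac1k\le l_k\le-\frac1{k+1}$ for large $k$, then (5.10) holds.*

*Proof.* In (i), for small $\sigma$ we have $\Gamma_k\le(1+\tau)/2$ and $|l_{k+1}-l_k|\le2\sigma\le\sigma_0(1-\tau)/2$. In (ii), $(1-\Gamma_k)/(1-\tau_k)\to1$. In (iii), $\Gamma_k=1/(1+\omega|l_k|)$ for large $k$, and $\sum|l_{k+1}-l_k|<\infty$. So in the last two cases Theorem 5.2 applies for every $\epsilon>0$. □

For example, (ii) covers $\tau_k=1-k^{-1/2}$ with $|l_k|\le1/(2k)$. The methods in (iii) belong to the original family of [6].

## 6. An example of slow convergence

We now show that the divergence of $\sum(1-\tau_k)$ is needed when the line search is exact. As in [5, 17], the method enters a quadratic region with an unsuitable direction.

**Theorem 6.1.** *Let $\kappa>3$, and let $\tau_k>0$ satisfy $\Pi:=\prod_{k\ge3}\min\{\tau_k,1\}>0$. There are a function $f\in C^\infty(R^3)$ and a point $x_1$ with the following properties. The function $f$ has the unique global minimizer $0$, and it equals $Q(x)=\frac12x^TAx$, $A=\mathrm{diag}(1,1,\kappa)$, outside a closed ball that does not contain $0$. The method (1.2), (1.5), with global minimization along each line, satisfies (1.3) and converges to $0$, but*

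$$\frac{f(x_{k+1})}{f(x_k)}\ge\Big(1+\frac{16}{\Pi^2(\kappa-3)}\Big)^{-1}\qquad\text{for all }k\ge2. \tag{6.1}$$

*Proof.* Let

$$v=\tfrac1{\sqrt2}(1,0,1)^T,\qquad q=\tfrac1{2\sqrt2}\big(-1,\sqrt{\kappa-3},1\big)^T.$$

Then $v^Tq=0$ and $q^TAv=q^TAq=(\kappa-1)/4$, so $(v,q)$ is a state with $w=0$. Put

$$x_2=A^{-1}v,\qquad x_1=x_2-2q,\qquad g_1=-\min\{\tau_2,1\}\,q/\|q\|^2,$$

$$f(x)=Q(x)+\phi\big((x-x_1)/\epsilon\big)\,(g_1-Ax_1)^T(x-x_1).$$

Here $\phi$ is smooth, is supported in the unit ball, and equals one near the origin. Then $\nabla f(x_1)=g_1$.

Since $Q(x_1)-Q(x_2)=(\kappa-1)/2>1$, for small $\epsilon$ both $f$ and $Q$ exceed $Q(x_2)$ on the ball of radius $\epsilon$ about $x_1$. Hence $f$ and $Q$ have the same global minimizer on every line that meets $\{Q\le Q(x_2)\}$. The first step therefore leads to $x_2$, and all later steps are those for $Q$. Condition (1.3) holds at the first step because $-g_1^T(x_2-x_1)\le2$. It holds at the later steps because they are exact steps on a quadratic.

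As $g_2^Tg_1=0$, we have $\xi_2=\min\{\tau_2,1\}$ and $s_2=(v,q)$. By (3.2) and (3.3), as long as the method runs, $w(s_k)\ge0$ implies $\xi_{k+1}\ge\min\{\tau_{k+1},1\}$ and $w(s_{k+1})\ge0$.

Let $W_k=g_{k,1}p_{k,2}-g_{k,2}p_{k,1}$. Since $A$ acts as the identity on the first two coordinates,

$$g_{k+1,1}p_{k,2}-g_{k+1,2}p_{k,1}=W_k,\qquad W_{k+1}=\xi_{k+1}W_k,\qquad W_2=\sqrt{\kappa-3}/4.$$

Thus the method does not terminate, and $W_k\ge\Pi W_2$. By the Schwarz inequality,

$$W_k^2\le(g_{k+1}^TA^{-1}g_{k+1})(p_k^TAp_k)=\frac{f(x_{k+1})}{f(x_k)-f(x_{k+1})},$$

which gives (6.1). Finally, $w(s_k)\ge0$ implies $\|q_k\|\le\kappa$. So each step reduces $f$ by at least a fixed multiple of $\|g_k\|^2$, and $x_k\to0$. □

Combining our results gives a characterization of the caps that guarantee the Chebyshev factor.

**Corollary 6.2.** *Let $\{\tau_k\}$ be a fixed positive nondecreasing sequence, and let the line search be exact. Then (5.10) holds for every function satisfying Assumption 2.2 and every run converging to $x^*$ if and only if*

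$$\tau_k\to1\qquad\text{and}\qquad\sum_k(1-\tau_k)=\infty. \tag{6.2}$$

*Under (6.2), the bound (5.10) is attained for every $\kappa>1$.*

*Proof.* Under (6.2), every $\tau_k$ is less than one. Corollary 5.3(ii) gives the bound, and Theorem 4.1 shows that it is attained.

Suppose that (6.2) fails. If $\tau_k\to\tau<1$, Theorem 4.1 gives the larger factor $\rho(\tau,\kappa)$. In all other cases $\Pi>0$. Then Theorem 6.1 gives a factor of at least $1-8/(\Pi^2(\kappa-3))$, which violates (5.10) for large $\kappa$. □

## 7. Discussions

For exact line searches and nondecreasing caps, Corollary 6.2 answers Dai's question about the best parameters, in the sense of the worst-case local rate on ill-conditioned problems. The cap should tend to one from below, slowly enough that $\sum(1-\tau_k)=\infty$. With a cap $\tau_k\ge1$, the effect of one unsuitable direction can persist forever. A constant cap below one removes this effect, but then $1-\rho(\tau,\kappa)\sim2(1+\tau)/((1-\tau)\kappa)$ for large $\kappa$.

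The results also give a role to $\omega_k$ and to inexact line searches. With $\tau_k\equiv1$, $\mu_k\equiv0$ and $\omega_k\equiv\omega>0$, exact searches can produce the factor $1-O(1/\kappa)$. The slightly longer steps of Corollary 5.3(iii) guarantee the Chebyshev factor for the same formula.

Our upper bounds are asymptotic, and we report no numerical tests. By Theorem 4.1, the caps (4.1) give up finite termination, so they should not be expected to compete with restarts when $n$ is small. The tolerance in Corollary 5.3(i) depends on the extreme eigenvalues, and we have not determined the rate for a fixed tolerance such as $\sigma=0.1$. We also do not know whether the Q-factor of Theorem 5.1 always exists on nonquadratic functions under (6.2).
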